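# Asymptotically Optimal Choice of the Smoothing Parameter and the Loss in Robust Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shin and Lee (2016) bounded the prediction error of a penalized M-estimator of the slope function, for one loss and a smoothing parameter of prescribed order. We determine this error up to a factor $1+o_p(1)$ and show how to minimize it from the data. We assume a slope in a reproducing kernel Hilbert space, polynomial eigenvalue decay, a fourth moment condition on the predictor, and errors that are independent of the predictor but need not have any moments. The expansion is uniform over a dominated class of convex Lipschitz losses, possibly infinite dimensional, and over all fits with between $\log n$ and $n/\log n$ degrees of freedom. A data-driven choice of loss and smoothing parameter is asymptotically as accurate as the best of these fits in hindsight. At every fixed slope, its error is of smaller order than the rate of Shin and Lee. With symmetric errors and $o(\sqrt n)$ degrees of freedom, the results extend to redescending losses fitted by reweighted least squares from a convex start. We also show that weighted generalized cross validation can lose an unbounded factor when the errors have no mean.

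*Key words and phrases:* Asymptotic optimality, functional linear regression, M-type smoothing splines, pseudo data, smoothing parameter selection.

## 1 Introduction

The functional linear model links a scalar response to a square integrable random curve on a compact interval $\mathcal T$ through

$$Y=\alpha_0+\int_{\mathcal T}X\beta_0+e. \tag{1}$$

When $\beta_0$ lies in a reproducing kernel Hilbert space (RKHS), penalized least squares attains the minimax rate (Yuan and Cai, 2010), but it is sensitive to outliers. Shin and Lee (2016) replaced the square by an outlier-resistant loss. Following Cox (1983), they compared their estimator with a least squares fit to unobservable pseudo data, and proved that

$$\|\hat\beta-\beta_0\|_\Gamma^2=O_p(n^{-2a/(2a+1)}). \tag{2}$$

Here $\|\beta\|_\Gamma^2=\operatorname{Var}\int X\beta$, and $a$ is the sum $r+s$ of their two eigenvalue exponents.

Later work has treated other losses, error distributions and sampling schemes. See Kalogridis and Van Aelst (2023), Kalogridis and Nagy (2023), Tong (2023), Peng et al. (2024) and, for general RKHS regression, Kalogridis (2026). These papers give upper bounds for smoothing parameters of a prescribed order, which depends on unknown quantities. In practice Shin and Lee used weighted generalized cross validation (GCV), a step that their theorems do not cover. For non-convex losses they proved that some solution of the estimating equation is accurate, but not that their algorithm finds it.

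For least squares, the standard for a selection rule is that its error divided by the best error in hindsight tends to one. Li (1986) established this for $C_L$ and GCV. Crambes et al. (2009) treated GCV in model (1), for light-tailed errors and the in-sample error. Robust criteria were proposed by Ronchetti (1985), Burman and Nolan (1995) and Cantoni and Ronchetti (2001), and Leung (2005) analyzed cross validation for local M-smoothers.

Two recent lines of work are closer to ours. Maillard et al. (2021) give oracle inequalities for hold-out methods with Lipschitz losses, where the benchmark is trained on part of the sample. Bellec and Shen (2022) tune both loss and penalty for Gaussian designs of dimension proportional to $n$. Their additive error is of order at least $n^{-1/2}$, which exceeds (2). We know of no earlier proof of ratio optimality for a penalized M-estimator in model (1).

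This paper gives such a proof, jointly for the smoothing parameter and the loss. It rests on a pseudo-data approximation that is uniform in both and, for convex losses, holds up to $o(n)$ degrees of freedom under fourth moments alone. The form of our criterion is Ronchetti's. Choosing a loss by its estimated asymptotic variance is also an old idea (Jaeckel, 1971), recently developed for convex losses in fixed dimension by Feng et al. (2024).

Section 2 describes the estimator and the selection rule, and Section 3 states the results. Section 4 gives examples of classes of losses. Section 5 contains all proofs.

## 2 Robust Functional Linear Regression with Data-Driven Tuning

Let $\mathcal H=\mathcal H_0\oplus\mathcal H_1$ be an RKHS continuously embedded in $\mathcal L_2(\mathcal T)$, with $\dim\mathcal H_0=L<\infty$. Let $J(\beta)=\|P_1\beta\|_{\mathcal H}^2$, where $P_1$ projects onto $\mathcal H_1$. For a loss $\rho$ with derivative $\psi$, let $(\hat\alpha_{\rho,\lambda},\hat\beta_{\rho,\lambda})$ minimize

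$$\frac1n\sum_{i=1}^n\rho\Big(y_i-\alpha-\int x_i\beta\Big)+\frac\lambda2J(\beta), \tag{3}$$

and denote the residuals by $r_i(\rho,\lambda)$. We absorb the scale into the loss. The estimator of Shin and Lee is thus (3) with the random loss $\rho(\cdot/\hat\sigma)$.

Let $\mathrm{df}(\kappa)$ be the trace of the hat matrix of the least squares problem

$$\min_{\alpha,\beta}\ \frac1n\sum_i\Big(y_i-\alpha-\int x_i\beta\Big)^2+\kappa J(\beta).$$

It depends only on the curves, and is continuous and nonincreasing in $\kappa$. Fix a class $\mathcal R$ of losses and sequences $\ell_n\le u_n$ with $\ell_n\to\infty$ and $u_n/n\to0$. The default choice is $\ell_n=\log n$ and $u_n=n/\log n$.

**Step 1.** With pilot residuals $r_i^0=r_i(\rho,n^{-1/2})$ and $h_n=n^{-1/10}$, put

$$\hat b_\rho=\frac1{2nh_n}\sum_i\{\psi(r_i^0+h_n)-\psi(r_i^0-h_n)\},\qquad \hat v_\rho=\frac1{n\hat b_\rho^2}\sum_i\psi(r_i^0)^2.$$

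**Step 2.** Let $\hat\lambda_\rho$ minimize

$$C_\rho(\lambda)=\frac1n\sum_i\rho\{r_i(\rho,\lambda)\}+\hat b_\rho\hat v_\rho\,\frac{\mathrm{df}(\lambda/\hat b_\rho)}{n} \tag{4}$$

over $\Lambda_n(\rho)=\{\lambda:\ell_n\le\mathrm{df}(\lambda/\hat b_\rho)\le u_n\}$.

**Step 3.** Let $\hat\rho$ minimize $\hat v_\rho$ over $\mathcal R$, and put $\hat\lambda=\hat\lambda_{\hat\rho}$.

Both minimizations need only be accurate to within $1/n$. For comparison, the criterion of Shin and Lee is

$$\mathrm{GCV}(\lambda)=\frac{n^{-1}\sum_iw_ir_i^2}{\{1-\operatorname{tr}(H_\lambda)/n\}^2},\qquad w_i=\frac{\psi(r_i)}{r_i}, \tag{5}$$

where $H_\lambda$ is the hat matrix for $n^{-1}\sum_iw_i(y_i-\alpha-\int x_i\beta)^2+\lambda J(\beta)$.

## 3 Asymptotic Properties

We suppose that $\|\cdot\|_\Gamma$ is a norm on $\mathcal H$. By the spectral theorem (see Yuan and Cai, 2010), there is then a basis $\omega_1,\omega_2,\ldots$ of $\mathcal H$ such that, for $\beta=\sum_j\beta_j\omega_j$,

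$$\|\beta\|_\Gamma^2=\sum_j\beta_j^2,\qquad J(\beta)=\sum_j\beta_j^2/\gamma_j,$$

with $\gamma_j=\infty$ for $j\le L$. Write $\beta_0=\sum_j\theta_j\omega_j$, and let $F$ be the distribution of $e$. Our assumptions are as follows.

**(B1)** The pairs $(x_i,e_i)$ are independent copies of $(X,e)$, $e$ is independent of $X$, $E\int X^2<\infty$, and $\beta_0\in\mathcal H$.

**(B2)** $\gamma_j\asymp j^{-2a}$ for $j>L$, where $a>1/2$.

**(B3)** $E\{\int(X-EX)\beta\}^4\le C\|\beta\|_\Gamma^4$ for all $\beta\in\mathcal H$.

**(B4)** Each $\rho\in\mathcal R$ is an indefinite integral of a right-continuous function $\psi$ of bounded variation. It has a centre $m_\rho$ such that $\psi^\circ=\psi(\cdot-m_\rho)$ satisfies:

- (i) $|d\psi^\circ|\le\mu$ for one finite measure $\mu$, and either $\mu$ or $F$ has a bounded density;
- (ii) $E\psi^\circ(e)=0$, and $E\psi^\circ(e+y)=b_\rho y+o(y)$ as $y\to0$, uniformly in $\rho$;
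- (iii) $\inf_\rho b_\rho>0$ and $\inf_\rho E\psi^\circ(e)^2>0$.

Assumptions (B1) and (B3) are made by Shin and Lee, and (B2) follows from their (A4), (A5) and (A8). Assumption (B4) takes the place of their conditions on the loss and the scale estimate, and is verified in Section 4. We do not prescribe the order of $\lambda$.

Put $\gamma_0=\infty$ for the intercept, $v_\rho=E\psi^\circ(e)^2/b_\rho^2$, and

$$s_j(\kappa)=\frac1{1+\kappa/\gamma_j},\qquad N(\kappa)=\sum_{j\ge0}s_j(\kappa),$$

$$R_n(v,\kappa)=\sum_{j\ge1}\{1-s_j(\kappa)\}^2\theta_j^2+\frac vn\sum_{j\ge0}s_j(\kappa)^2.$$

Let $\tilde\beta_{\rho,\lambda}$ be the penalized least squares estimator with $\kappa=\lambda/b_\rho$, computed from the pseudo data

$$\tilde y_i=\alpha_0+m_\rho+\int x_i\beta_0+\psi^\circ(e_i)/b_\rho.$$

Finally, write $\mathcal E(\rho,\lambda)=\|\hat\beta_{\rho,\lambda}-\beta_0\|_\Gamma^2$. If (3) has several minimizers, the results hold for all of them. Probabilities are outer probabilities where necessary.

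**Theorem 1** *Assume (B1)–(B4), and let the losses in $\mathcal R$ be convex. Write $\kappa=\lambda/b_\rho$ and $R=R_n(v_\rho,\kappa)$. Uniformly over $\rho\in\mathcal R$ and all $\lambda$ with $\ell_n\le N(\kappa)\le u_n$,*

$$\|\hat\beta_{\rho,\lambda}-\tilde\beta_{\rho,\lambda}\|_\Gamma^2=o_p(R),\qquad \mathcal E(\rho,\lambda)=\{1+o_p(1)\}R, \tag{6}$$

$$\frac1n\sum_i\big[\rho\{r_i(\rho,\lambda)\}-\rho(e_i-m_\rho)\big]=b_\rho\Big\{\frac R2-\frac{v_\rho N(\kappa)}n\Big\}+o_p(R). \tag{7}$$

Theorem 1 of Shin and Lee bounds the squared distance to the pseudo-data fit by a multiple of that fit's risk, at one sequence of smoothing parameters. By (6) the distance is negligible, simultaneously for all the losses and smoothing levels considered. This uniformity is what allows both to depend on the data.

**Theorem 2** *Under the assumptions of Theorem 1,*

$$\sup_{\rho\in\mathcal R}\frac{\mathcal E(\rho,\hat\lambda_\rho)}{\inf_{\lambda\in\Lambda_n(\rho)}\mathcal E(\rho,\lambda)}\xrightarrow{p}1,\qquad \frac{\mathcal E(\hat\rho,\hat\lambda)}{\inf_{\rho\in\mathcal R}\inf_{\lambda\in\Lambda_n(\rho)}\mathcal E(\rho,\lambda)}\xrightarrow{p}1.$$

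The second denominator is the error achieved by someone who knows $\beta_0$ and picks the best fit for the sample at hand.

**Corollary 1** *Suppose in addition that $\ell_n=\log n$ and $u_n\ge\sqrt n/\log n$. Let $\hat\beta=\hat\beta_{\hat\rho,\hat\lambda}$ and $v_*=\inf_\rho v_\rho$.*

- *(i) If $J(\beta_0)>0$, then $\|\hat\beta-\beta_0\|_\Gamma^2=\{1+o_p(1)\}\inf_{\kappa>0}R_n(v_*,\kappa)$.*
- *(ii) For every $\beta_0\in\mathcal H$, $\|\hat\beta-\beta_0\|_\Gamma^2=o_p(n^{-2a/(2a+1)})$ and $J(\hat\beta-\beta_0)=o_p(1)$.*
- *(iii) If $\sum_jj^{2\tau}\theta_j^2<\infty$ for some $\tau\in(a,2a]$, then $\|\hat\beta-\beta_0\|_\Gamma^2=O_p(n^{-2\tau/(2\tau+1)})$.*

*Parts (ii) and (iii) hold for any data-dependent loss in $\mathcal R$ in place of $\hat\rho$.*

With the order $\lambda\asymp n^{-2a/(2a+1)}$ prescribed by Shin and Lee, (6) shows that the rate in (2) is exact. Hence the ratio of our error to theirs tends to zero at every slope. This statement is pointwise in $\beta_0$ and does not conflict with minimax lower bounds over balls of $\mathcal H$.

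**Remark.** Suppose that, for the coefficients $c_j$ of $\beta$ in some orthonormal basis of $\mathcal L_2$, we have $\|\beta\|_\Gamma^2\asymp\sum_jj^{-2s}c_j^2$ and $\|\beta\|_\Gamma^2+J(\beta)\asymp\sum_jj^{2r}c_j^2$, with $a=r+s$. Hölder's inequality gives $\int\beta^2\le C\|\beta\|_\Gamma^{2r/a}\{\|\beta\|_\Gamma^2+J(\beta)\}^{s/a}$. Part (ii) then yields $\int(\hat\beta-\beta_0)^2=o_p(n^{-2r/(2a+1)})$. This improves the estimation rate in Theorem 3 of Shin and Lee, without their condition $2r>2s+1$.

We next consider non-convex losses. An iteratively reweighted least squares (IRWLS) step solves the weighted problem displayed after (5), with weights computed from the current residuals.

**Theorem 3** *Assume (B1)–(B4) and $u_n=o(\sqrt n)$. The losses need not be convex.*

- *(i) With probability tending to one, there are local minimizers of (3) for which the conclusions of Theorems 1 and 2 hold.*
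- *(ii) Suppose also that every $\rho\in\mathcal R$ is even with centre zero, that the functions $\psi$ are uniformly Lipschitz, and that $\psi(x)/x$ is nonnegative and nonincreasing on $(0,\infty)$. Start IRWLS from the fit at the same $\lambda$ for a fixed convex loss satisfying (B4) with centre zero. Then those conclusions hold for all limit points of the iterations.*

*In both cases Corollary 1 holds under its conditions on $\ell_n$ and $u_n$.*

The condition on the centres is met for symmetric errors and even losses satisfying (B4) at zero.

The average of $\rho(e_i-m_\rho)$ in (7) may diverge. This does not affect (4), because the average does not depend on $\lambda$. In (5) the corresponding quantity multiplies the degrees of freedom, with the following consequence.

**Theorem 4** *Assume (B1)–(B3). Let $F$ be symmetric with $E|e|=\infty$, and let $\theta_j^2\asymp j^{-2\tau-1}$ with $a<\tau<2a$. Let $\rho$ be the logistic loss with a scale estimate converging in probability to a positive constant. Take $\ell_n=\log n$ and $u_n=\sqrt n/\log n$, and let $\lambda_G$ minimize (5) over $\Lambda_n(\rho)$. Then for some $c>0$, with probability tending to one,*

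$$\mathcal E(\rho,\lambda_G)\ge c\min\big\{(\log n)^{-2\tau},\ (\bar e/n)^{2\tau/(2\tau+1)}\big\},\qquad \bar e=\frac1n\sum_i|e_i|,$$

*whereas $\mathcal E(\rho,\hat\lambda_\rho)\asymp n^{-2\tau/(2\tau+1)}$. In particular, $\mathcal E(\rho,\lambda_G)/\mathcal E(\rho,\hat\lambda_\rho)\to\infty$ in probability.*

The theorem applies to Cauchy errors. If $P(|e|>x)\asymp x^{-\nu}$ with $\nu<1$, then $\bar e$ is of order at least $n^{1/\nu-1}$. For $\tau$ close to $a$, the GCV fit then misses the rate (2) by a power of $n$.

## 4 Classes of Loss Functions

The following classes satisfy (B4).

- **Standard losses with an estimated scale.** Let $\rho$ be the logistic, biweight or Cauchy loss, or the Huber loss with $F$ continuous. Suppose that $E\psi(e/\sigma)=0$, $E\psi'(e/\sigma)>0$ and $E\psi(e/\sigma)^2>0$. Take the losses $\rho(\cdot/\sigma')$ with $\sigma'$ near $\sigma$. The implicit function theorem gives centres near zero, and continuity gives (ii) and (iii). Condition (i) holds with $\mu(dx)=C\,dx/(1+x^2)$. Any consistent $\hat\sigma$ is therefore allowed, with no rate required.

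- **Quantile losses.** Let $F$ have a bounded density that is positive and continuous at the quantile concerned. Take this quantile as the centre, with $\mu$ a point mass there. This includes the $L_1$ fit that Shin and Lee use as a starting value.

- **An infinite dimensional convex class.** Fix $K\ge2$. Take all losses with absolutely continuous $\psi$ such that $\psi(\pm\infty)=\pm1$ and $K^{-1}\le(1+x^2)\psi'(x)\le K$. Let $F$ have any density $p$. The upper bound on $\psi'$ bounds the centres and gives (i), and the lower bound gives (iii). Condition (ii) holds because the derivative of $y\mapsto E\psi^\circ(e+y)$ differs from $b_\rho$ by at most $K\|p(\cdot-y)-p\|_1$.

## 5 Supplementary Materials: Proofs

The proofs combine the convexity argument of Pollard (1991), the decomposition of Knight (1998), and one-sided truncation in the spirit of Koltchinskii and Mendelson (2015). The objective is bounded below uniformly, but is bounded above only at one explicit random function. This is why $o(n)$ degrees of freedom can be handled with four moments.

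### 5.1 Preliminaries

Constants $c$ and $C$ do not depend on $n$, $\rho$ or $\lambda$. We write $P_n$ for the sample mean and $P$ for its population counterpart, and usually drop the subscript $\rho$. By (B4), the functions $\psi^\circ$ are uniformly bounded, and $\int F(z+I)\,\mu(dz)\le C|I|$ for every interval $I$. Hence $b\asymp v\asymp1$.

The variables $Z_0=1$ and $Z_j=\int(X-EX)\omega_j$ are orthonormal. Identify a pair $f=(\alpha,\beta)$ with $\alpha+\int X\beta=\sum_{j\ge0}f_jZ_j$, and put

$$\|f\|_\kappa^2=Ef^2+\kappa J(\beta)=\sum_jf_j^2/s_j(\kappa),$$

$$W_\kappa^2=\sum_js_jZ_j^2,\qquad B_\kappa=-\sum_{j\ge1}(1-s_j)\theta_jZ_j.$$

Then $|f|\le\|f\|_\kappa W_\kappa$ and $EW_\kappa^2=N(\kappa)$. By (B3) and Minkowski's inequality, $Ef^4\le C\|f\|_0^4$ and $EW_\kappa^4\le CN(\kappa)^2$. For $\kappa'\ge\kappa$,

$$\frac{\kappa}{\kappa'}s_j(\kappa)\le s_j(\kappa')\le s_j(\kappa),\qquad 1-s_j(\kappa')\le\frac{\kappa'}\kappa\{1-s_j(\kappa)\},\qquad \|B_{\kappa'}-B_\kappa\|_\kappa\le\|B_{\kappa'}\|_0. \tag{8}$$

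The last inequality uses $s_j(\kappa)-s_j(\kappa')\le s_j(\kappa)\{1-s_j(\kappa')\}$. Also $\|B_\kappa\|_0^2\le\kappa J(\beta_0)$, and (B2) gives $N(\kappa)\asymp\sum_js_j^2\asymp\kappa^{-1/(2a)}$ for $\kappa\le1$.

Cover $\{\kappa:\ell_n\le N(\kappa)\le u_n\}$ by the blocks $[\kappa_l,2\kappa_l]$, $\kappa_l=2^{-l}$, that meet it. A subscript $l$ denotes evaluation at $\kappa_l$. Put

$$t_l^2=\|B_l\|_0^2+N_l/n.$$

On block $l$ we have $R_n(v,\kappa)\asymp t_l^2$. Since $N_l\asymp2^{l/(2a)}$ and $t_l^2\le C\kappa_l+N_l/n$, summing geometric series shows that, for every $c>0$,

$$\sum_l(t_l^c+N_l^{-c})\to0,\qquad\text{and}\qquad\sum_l(N_l/\sqrt n)^c\to0\ \text{ if }u_n=o(\sqrt n). \tag{9}$$

By Markov's inequality, nonnegative variables whose means are bounded by such summands tend to zero in probability uniformly in $l$. We write $t$ for $t_l$, and **every $o_p$ term is uniform in $l$, in $\kappa$ within the block, and in $\rho$**. Bounds on random quantities hold with probability tending to one. As $\ell_n$ and $u_n$ are arbitrary, we may change them by constant factors.

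Write a candidate in (3) as $(\alpha_0+m_\rho,\beta_0)+g$, and put $\upsilon=\psi^\circ(e)/b$. Up to an additive constant, (3) divided by $b$ is

$$\Phi(g)=b^{-1}P_nD(e,g)-P_n\upsilon g+\tfrac\kappa2J(\beta_0+g),$$

where

$$D(e,x)=\int d_z(e,x)\,d\psi^\circ(z),\qquad d_z(e,x)=\int_0^x\big(1\{e\ge z\}-1\{e-y\ge z\}\big)\,dy.$$

The function $d_z(e,\cdot)$ is nonnegative, convex and 1-Lipschitz, and it vanishes at zero. It vanishes on $[-\delta,\delta]$ when $|e-z|>\delta$. By (B4)(ii), $ED(e,x)=bx^2/2+o(x^2)$.

Let $Q$ be $\Phi$ with its first term replaced by $\|g\|_0^2/2$, and let $\zeta_j=P_n\upsilon Z_j$. Then

$$Q(g)=Q(g^*)+\tfrac12\|g-g^*\|_\kappa^2,\qquad g^*=B_\kappa+\sum_js_j\zeta_jZ_j. \tag{10}$$

**Lemma 1** *The following hold.*

- *(a) $\sum_js_j^q\zeta_j^2=(v/n)\sum_js_j^q+o_p(t^2)$ for $q=1,2$, and $\zeta_0^2=o_p(t^2)$.*
- *(b) $\sum_{j\ge1}s_j^q(1-s_j)\theta_j\zeta_j=o_p(t^2)$ for $q=0,1$.*
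- *(c) $E\sup_{\rho,\kappa}P_n[g^{*2}1\{|g^*|>t^{1/2}\}]\le Ct^3$ on each block.*

*Proof.* We first remove the suprema. We have $\psi^\circ=\int\iota_z\,d\psi^\circ(z)$, where $\iota_z(x)=1\{x\ge z\}-P(e\ge z)$. An expression linear in $\upsilon$ is therefore bounded, for all $\rho$ at once, by $C$ times the $\mu$-integral of its absolute value with $\iota_z(e)$ in place of $\upsilon$. A bilinear expression is bounded by a double integral in the same way.

Each sum below depends on $\kappa$ through coefficients $c_j(\kappa)$ with $|\kappa c_j'|\le2|c_j|$, because $\kappa s_j'=-s_j(1-s_j)$. Its supremum over a block is at most its absolute value at $\kappa_l$ plus the integral of the absolute value of its derivative. By Minkowski's inequality, it suffices to bound moments for fixed $z,z'$ and fixed coefficients. Put $\zeta_j^z=P_n\iota_z(e)Z_j$.

For (a), let $|c_j|\le Cs_j(\kappa_l)$ and write

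$$\sum_jc_j\zeta_j^z\zeta_j^{z'}=n^{-2}\sum_{i,i'}\iota_z(e_i)\iota_{z'}(e_{i'})\sum_jc_jZ_{ij}Z_{i'j}.$$

The diagonal part has variance at most $CN_l^2/n^3$. The off-diagonal part has mean zero and variance at most $2n^{-2}\sum_jc_j^2\le CN_l/n^2$. The standard deviation is thus at most $Ct^2N_l^{-1/2}$, and (9) applies. Also $E(\zeta_0^z)^2\le1/n\le t^2/N_l$.

For (b), the coefficients satisfy $\sum_jc_j^2\le Ct^2$. Hence $E(\sum_jc_j\zeta_j^z)^2\le Ct^2/n\le Ct^4/N_l$.

For (c), write $g^*(x_i)=U_i+V_i$, where $V_i=\upsilon_iW_\kappa^2(x_i)/n$ is the contribution of observation $i$ to the second sum in (10). Then $E\sup V_i^2\le CN_l^2/n^2\le Ct^4$.

The term $U_i$ is a linear form in the $Z_{ij}$ whose coefficients are independent of $x_i$. We have $E(\zeta_j^z)^4\le C/n^2$, also with observation $i$ omitted. Applying (B3) conditionally gives

$$E\sup U_i^4\le C\{\|B_l\|_0^4+(N_l/n)^2\}\le Ct^4.$$

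Finally, use $(U+V)^21\{|U+V|>\delta\}\le16U^4/\delta^2+4V^2$ with $\delta=t^{1/2}$. ∎

For a fixed $A\ge1$, define

$$\mathcal G_l=\{xB_l+f:\ x\in\{0,1\},\ \|f\|_{\kappa_l}\le At_l\}.$$

Let $[g]$ denote $g$ clipped to $[-\delta_l,\delta_l]$, where $\delta_l\ge t_l^{1/2}$ and $\sum_l\delta_l^{1/2}\to0$. Unless stated otherwise, $\delta_l=t_l^{1/2}$.

**Lemma 2** *Uniformly over $g\in\mathcal G_l$:*

- *(a) $b^{-1}P_nD(e,[g])=\|g\|_0^2/2+o_p(t^2)$ and $P_n[g]^2=\|g\|_0^2+o_p(t^2)$.*
- *(b) $E\sup_{\mathcal G_l}P_n|g|\le Ct$.*
- *(c) If $u_n=o(\sqrt n)$ and $\delta_l=\max(t_l,N_l/\sqrt n)^{1/2}$, then $P_n(|g|-\delta_l)_+=o_p(t^2)$.*

*Proof.* The class has envelope $G=|B_l|+AtW_l$, with $EG^2\le Ct^2N_l$ and $EG^4\le Ct^4N_l^2$.

We use the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). For independent signs $\sigma_i$, a bounded set $T\subset\mathbb R^n$, and 1-Lipschitz functions $\phi_i$ vanishing at zero, it states that

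$$E\sup_{x\in T}\Big|\sum_i\sigma_i\phi_i(x_i)\Big|\le2E\sup_{x\in T}\Big|\sum_i\sigma_ix_i\Big|.$$

Let $\phi$ vanish at zero and have a Lipschitz constant $M$ that may depend on $(X,e)$. Symmetrization and contraction give

$$E\sup_{\mathcal G_l}|(P_n-P)\phi(g)|\le4E\sup_{\mathcal G_l}|P_n\sigma Mg|\le C\{E(M^2G^2)/n\}^{1/2}. \tag{11}$$

The second step uses $\sup_{\|f\|_{\kappa_l}\le1}|P_n\sigma Mf|^2=\sum_js_j(\kappa_l)(P_n\sigma MZ_j)^2$.

For (a), take $\phi(x)=d_z(e,[x])$ and $M=1\{|e-z|\le\delta_l\}$. Integrate (11) against $\mu$, and use independence and the Cauchy–Schwarz inequality. This gives

$$E\sup_{\rho,g}|(P_n-P)D(e,[g])|\le Ct(\delta_lN_l/n)^{1/2}\le Ct^2\delta_l^{1/2}.$$

Moreover, $PD(e,[g])=\{b/2+o(1)\}P[g]^2$ and $0\le Pg^2-P[g]^2\le Pg^4/\delta_l^2\le Ct^3$. This proves the first claim. The second follows with $M=2\delta_l$.

Part (b) follows from (11) with $M=1$.

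For (c), the mean is at most $Pg^4/\delta_l^3\le Ct^{5/2}$. Take $\phi(x)=(|x|-\delta_l)_+1\{G>\delta_l\}$. The right side of (11) is then at most $Ct^2N_l/(\delta_l\sqrt n)\le Ct^2(N_l/\sqrt n)^{1/2}$, and (9) applies. ∎

**Lemma 3** *We have $\mathrm{df}(\kappa)=\{1+o_p(1)\}N(\kappa)$. If $u_n=o(\sqrt n)$, then also $P_nf^2\le2\|f\|_\kappa^2$ for all $f$.*

*Proof.* On $\ell^2$, put $S=\operatorname{diag}(s_j)$, $\hat S=P_n(S^{1/2}Z)\otimes(S^{1/2}Z)$ and $\Delta=\hat S-S$. In the coordinates $f_j/\sqrt{s_j}$, the form $P_nf^2+\kappa J(f)$ has matrix $I+\Delta$.

Apply Lemma 2(a) to functions with $\|f\|_\kappa=t$, and use $f^2\ge[f]^2$. This gives $I+\Delta\succeq\{1-o_p(1)\}I$. Since $\mathrm{df}=\operatorname{tr}\{\hat S(I+\Delta)^{-1}\}$ and $(I+\Delta)^{-1}\succeq I-\Delta$,

$$\operatorname{tr}\hat S-\operatorname{tr}(\hat S\Delta)\le\mathrm{df}\le\{1+o_p(1)\}\operatorname{tr}\hat S.$$

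For fixed $\kappa$, $\operatorname{tr}\hat S=P_nW_\kappa^2$ has mean $N$ and standard deviation at most $CN/\sqrt n$. Also $E\|\Delta\|_{HS}^2\le CN^2/n$ and $\|S\|_{HS}^2\le N$, so that $E|\operatorname{tr}(\hat S\Delta)|\le CN(N/n)^{1/2}\le CNt$.

By (9), the first claim holds on every geometric grid of fixed ratio. Monotonicity of $\mathrm{df}$ and (8) extend it to all $\kappa$. The second claim follows from $E\|\Delta\|_{HS}\le CN_l/\sqrt n$ at $\kappa_l$, together with (9). ∎

### 5.2 Proof of Theorem 1

By (8) and Lemma 1(a), $\|g^*-B_l\|_{\kappa_l}\le Ct$. For $A$ large, $\mathcal G_l$ therefore contains the ball $\|g-g^*\|_\kappa\le t$. Convexity of the loss gives

$$D(e,[x])\le D(e,x)\le D(e,[x])+C(|x|-\delta_l)_+.$$

By Lemma 1(c), $E\sup P_n(|g^*|-\delta_l)_+\le Ct^{5/2}$. Together with Lemma 2(a), this shows that

$$\Phi(g)\ge Q(g)-o_p(t^2)\ \text{ on }\mathcal G_l,\qquad \Phi(g^*)\le Q(g^*)+o_p(t^2).$$

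Fix $\epsilon\in(0,1)$. By (10), $\Phi>\Phi(g^*)$ on the sphere $\|g-g^*\|_\kappa=\epsilon t$. Since $\Phi$ is convex and continuous, it has a minimizer, and every minimizer $\hat g$ lies inside this sphere. Also

$$\Phi(\hat g)\le\Phi(g^*)\le Q(g^*)+o_p(t^2)\le Q(\hat g)+o_p(t^2).$$

We have shown that

$$\|\hat g-g^*\|_\kappa=o_p(t),\qquad \Phi(\hat g)=Q(\hat g)+o_p(t^2). \tag{12}$$

The pseudo-data objective is $\Phi$ with $b^{-1}D(e,x)$ replaced by $x^2/2$. We have $[x]^2\le x^2\le[x]^2+x^21\{|x|>\delta_l\}$, so the same lemmas place its minimizer within $o_p(t)$ of $g^*$. This proves the first part of (6).

By Lemma 1,

$$\|g^*\|_0^2=\|B_\kappa\|_0^2-2\sum_{j\ge1}s_j(1-s_j)\theta_j\zeta_j+\sum_js_j^2\zeta_j^2=R+o_p(t^2).$$

The slope error omits only coordinate zero, which is $\zeta_0+o_p(t)=o_p(t)$. This proves the second part of (6).

The left side of (7), divided by $b$, equals $b^{-1}P_nD(e,\hat g)-P_n\upsilon\hat g$. By (12), the first term is $R/2+o_p(t^2)$. For the second,

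$$|P_n\upsilon(\hat g-g^*)|\le\Big(\sum_js_j\zeta_j^2\Big)^{1/2}\|\hat g-g^*\|_\kappa=o_p(t^2),$$

$$P_n\upsilon g^*=\sum_js_j\zeta_j^2-\sum_{j\ge1}(1-s_j)\theta_j\zeta_j=vN/n+o_p(t^2).$$

This proves (7). ∎

### 5.3 Proofs of Theorem 2 and Corollary 1

We first show that $\hat b_\rho$ and $\hat v_\rho$ are uniformly consistent. The pilot fits involve a bounded number of blocks, on which $N\asymp n^{1/(4a)}=o(\sqrt n)$ and $t\le Cn^{-1/4}$. By (12) and Lemma 2(b), the proportion of indices with $|\hat g(x_i)|>n^{-1/8}$ is $O_p(n^{-1/8})$. For every other index,

$$|\psi(r_i^0+y)-\psi^\circ(e_i+y)|\le\mu\big([e_i+y-n^{-1/8},\,e_i+y+n^{-1/8}]\big),$$

and the right side has mean at most $Cn^{-1/8}$. Hence, for $y\in\{0,\pm h_n\}$,

$$P_n|\psi(r^0+y)-\psi^\circ(e+y)|=O_p(n^{-1/8})=o_p(h_n).$$

The functions $\psi^\circ(\cdot+y)$ and $(\psi^\circ)^2$ have uniformly bounded variation. Their sample and population means therefore differ by at most $C\|F_n-F\|_\infty=O_p(n^{-1/2})$, where $F_n$ is the empirical distribution function of the errors. Now (B4)(ii) gives $\hat b/b\to1$ and $\hat v/v\to1$ in probability, uniformly in $\rho$.

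Let $\mathcal K_n=\{\kappa:\ell_n\le\mathrm{df}(\kappa)\le u_n\}$. By Lemma 3, continuity and monotonicity, this set is nonempty, is contained in $\{\ell_n/2\le N\le2u_n\}$, and contains $\{2\ell_n\le N\le u_n/2\}$.

By (8), multiplying $\kappa$ by $1+o_p(1)$ changes $N$ and $R_n$ by factors $1+o_p(1)$. Since $N/n\le CR_n$, Theorem 1 and Lemma 3 give, uniformly over $\rho$ and $\kappa\in\mathcal K_n$,

$$\mathcal E(\rho,\hat b\kappa)=\{1+o_p(1)\}R_n(v_\rho,\kappa),$$

$$C_\rho(\hat b\kappa)-P_n\rho(e-m_\rho)=\tfrac b2\{1+o_p(1)\}R_n(v_\rho,\kappa).$$

The subtracted term does not depend on $\kappa$, and $1/n=o(R_n)$. This proves the first assertion of Theorem 2. The second follows because $v_{\hat\rho}/v_*\to1$ and

$$1\le R_n(v,\kappa)/R_n(v_*,\kappa)\le v/v_*\qquad(v\ge v_*).$$

We turn to the corollary. Dominated convergence gives

$$\frac{\|B_\kappa\|_0^2}{\kappa}=\sum_{j>L}\frac{\theta_j^2}{\gamma_j}\,\frac{\kappa\gamma_j}{(\kappa+\gamma_j)^2}\to0\qquad(\kappa\to0). \tag{13}$$

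At $\kappa=Mn^{-2a/(2a+1)}$, which lies in $\mathcal K_n$, we get $R_n\le\{o(1)+CM^{-1/(2a)}\}n^{-2a/(2a+1)}$. As $M$ is arbitrary, the rate in (ii) follows.

Under the condition in (iii), $(1-s_j)^2\le(\kappa/\gamma_j)^{\tau/a}$ gives $\|B_\kappa\|_0^2\le C\kappa^{\tau/a}$. The choice $\kappa=n^{-2a/(2\tau+1)}$ proves (iii).

If $J(\beta_0)>0$, then $\|B_\kappa\|_0^2\ge c\min(\kappa,1)^2$. Outside $\mathcal K_n$ we thus have $R_n\ge c\min\{(\log n)^{-4a},u_n/n\}$, which is of larger order than $n^{-2a/(2a+1)}$. So the infimum of $R_n$ over $\mathcal K_n$ is its global infimum, and (i) follows.

It remains to bound $J(\hat\beta-\beta_0)$. At the selected value $\kappa$, (12) and Lemma 1(a) give

$$J(\hat\beta-\beta_0)\le2J(B_\kappa)+CR_n(v,\kappa)/\kappa,$$

and $J(B_\kappa)\to0$ by dominated convergence. If $J(\beta_0)>0$, then for fixed $M$, by (13),

$$R_n(v,\kappa)\le2R_n(v,M\kappa)\le o_p(\kappa)+CM^{-1/(2a)}R_n(v,\kappa).$$

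Taking $M$ large gives $R_n(v,\kappa)=o_p(\kappa)$. If $J(\beta_0)=0$, then $R_n(v,\kappa)\le C\log n/n$. This forces $\kappa\ge c(\log n)^{-2a}$, with the same conclusion. ∎

### 5.4 Proof of Theorem 3

Convexity of the loss was used only to establish (12), so it suffices to prove (12) again. Take $\delta_l$ as in Lemma 2(c). Since $|D(e,x)-D(e,[x])|\le C(|x|-\delta_l)_+$, Lemma 2 gives, for every fixed $A$,

$$\sup_{\mathcal G_l}|\Phi-Q|=o_p(t^2). \tag{14}$$

(i) The function $\Phi$ is weakly lower semicontinuous, so it has a minimizer on the ball $\|g-g^*\|_\kappa\le t$. By (10) and (14), this minimizer satisfies (12). It is therefore interior to the ball, and is a local minimizer.

(ii) The starting fit $g^{(0)}$ has the same centre as $\rho$, and its value of $\kappa$ differs by a bounded factor. By (12) for the convex loss, (8) and Lemma 1(a), we have $\|g^{(0)}-g^*\|_\kappa\le A_0t$ for a constant $A_0$. By (10) and (14), $\Phi>\Phi(g^{(0)})$ on the boundary of

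$$\mathcal B=\{g:\|g-g^*\|_\kappa\le(A_0+1)t\}.$$

Put $w(x)=\psi(x)/x$. Concavity of $x\mapsto\rho(\sqrt x)$ gives the standard majorization (Maronna et al., 2006)

$$\rho(y)\le\rho(x)+\tfrac12w(x)(y^2-x^2).$$

Each IRWLS step thus minimizes a convex quadratic that lies above $\Phi$ and touches it at the current iterate. Consequently $\Phi\le\Phi(g^{(0)})$ on the whole segment joining successive iterates, and the iterates never leave $\mathcal B$.

The weights are bounded, so each step decreases $\Phi$ by at least a fixed multiple of the squared gradient norm. Hence the gradients tend to zero. By the representer theorem, the iterates lie in a finite dimensional affine space. Limit points therefore exist, and they are stationary.

Let $\hat g\in\mathcal B$ be stationary, and put $f=g^*-\hat g$. Since $\psi$ is Lipschitz and the penalty is convex, Lemma 3 gives, for $0<\epsilon\le1$,

$$\Phi(\hat g+\epsilon f)-\Phi(\hat g)\ge-C\epsilon^2P_nf^2\ge-2C\epsilon^2\|f\|_\kappa^2.$$

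By (10) and (14), the left side is at most $-\epsilon\|f\|_\kappa^2/2+o_p(t^2)$. A small fixed $\epsilon$ yields $\|f\|_\kappa=o_p(t)$. Together with (14), this is (12). ∎

### 5.5 Proof of Theorem 4

The scale may be confined to a compact subset of $(0,\infty)$, on which all bounds below are uniform. Put $\chi(x)=x\psi(x)$ and $\bar\chi=P_n\chi(e)$. Then $\bar\chi\asymp\bar e\to\infty$, and the numerator of (5) is $P_n\chi(e-\hat g)$.

The function $\chi'$ is odd and bounded, and $|\chi''(x)|\le Ce^{-c|x|}$. With $\delta_l$ as in Lemma 2(c),

$$|\chi(e-x)-\chi(e)+\chi'(e)x|\le C\{[x]^2+(|x|-\delta_l)_+\}.$$

The proofs of Lemma 1(a) and (b) apply with $\chi'(e)$ in place of $\upsilon$. Since $\|\hat g-B_\kappa\|_\kappa\le Ct$, they give $|P_n\chi'(e)\hat g|\le Ct^2$. By Lemma 2, therefore,

$$|P_n\chi(e-\hat g)-\bar\chi|\le Ct^2. \tag{15}$$

We next show that $\operatorname{tr}H_\lambda\asymp N$. The trace increases with the weights, which are bounded. Hence $\operatorname{tr}H_\lambda\le\mathrm{df}(\lambda/C)\le CN$.

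For the lower bound, use the coordinates of Lemma 3 at $\kappa_l$, and let $\hat S_w$ be $\hat S$ with the weights inserted. Then

$$\operatorname{tr}H_\lambda=\operatorname{tr}\big[\hat S_w\{\hat S_w+(\lambda/\kappa_l)(I-S)\}^{-1}\big].$$

The operator in braces has norm at most $C$, by Lemma 3. Choose $M$ with $P(|e|\le M)\ge1/2$. Then

$$\operatorname{tr}H_\lambda\ge c\operatorname{tr}\hat S_w\ge c\big(P_n[1\{|e|\le M\}W_l^2]-P_n[1\{|\hat g|>1\}W_l^2]\big).$$

The first average is at least $\{1/2-o_p(1)\}N_l$. The second is at most $(\sup_{\mathcal G_l}P_n|g|)^{1/2}(P_nW_l^4)^{1/2}$, which has mean at most $Ct^{1/2}N_l$ and so is $o_p(N_l)$. This proves the lower bound.

The condition on $\theta_j$ gives $\|B_\kappa\|_0^2\asymp N^{-2\tau}$. Combining (15), the trace bounds and $\bar\chi\to\infty$, we obtain

$$c\bar\chi N/n-CN^{-2\tau}\le\mathrm{GCV}(\lambda)-\bar\chi\le C(\bar\chi N/n+N^{-2\tau}).$$

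Let $K=\max\{3\log n,(n/\bar\chi)^{1/(2\tau+1)}\}$. The fit with $N=K$ lies in the search range, and $K^{-2\tau}\le\bar\chi K/n$. Comparing $\lambda_G$ with this fit shows that $N\le CK$ at $\lambda_G$. Theorem 1 then gives $\mathcal E(\rho,\lambda_G)\ge cK^{-2\tau}$, which is the stated bound.

Finally, Theorems 1 and 2 show that $\mathcal E(\rho,\hat\lambda_\rho)$ is of the order of $\inf_N(N^{-2\tau}+N/n)\asymp n^{-2\tau/(2\tau+1)}$. ∎
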